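# Minimax rates for estimating quantiles in imperfect simulation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantile of the outcome of a technical system is to be estimated from $n$ experiments, an imperfect simulation model and a large sample of inputs. We propose an estimate which exchanges residuals between nearby inputs, and prove a nonasymptotic error bound that contains the bound of Kohler and Krzyżak (2017).

We then determine the minimax rate when the conditional density of the residual is Hölder continuous in the input, with exponent $r\le1$ and constant $C_1$, and is concentrated on intervals of length $\sigma\le1$ with unknown positions. For this we assume that the input density is bounded above and below on a cube, that the model is continuously differentiable with no critical point on its quantile level set, that the outcome density is bounded above and below near the quantile, and that sufficiently many simulations are available. Upper and lower bounds agree up to constants for all $\sigma$ and $C_1$, except for a factor $(\log n)^{3/2}$ in one parameter range in dimension two.

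For $C_1=1/\sigma$ the rate is $\min\{\sqrt{\sigma/n},\,\sigma n^{-r/(2r+1)}\}$ in every dimension. For small $\sigma$ this is polynomially faster than the order $\sqrt{\sigma/n}$ of control variate and prediction-powered estimates. A version without tuning parameters loses at most a factor $\sqrt{\log n}$ and an additive term $(\log n)/n$.

*AMS classification:* Primary 62G05; secondary 62C20, 62P30.

*Key words and phrases:* Control variates, imperfect models, minimax rate of convergence, quantile estimation, surrogate models, uncertainty quantification.

## 1 Introduction

Experiments with a technical system are expensive, whereas a computer model of the system is cheaper to run but never exactly right. We describe the input by an $\mathbb R^d$-valued random variable $X$, the outcome by a real random variable $Y$ with cumulative distribution function (cdf) $G$, and the model by a measurable function $\bar m:\mathbb R^d\to\mathbb R$. For $\alpha\in(0,1)$ we want to estimate
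$$q=q_{Y,\alpha}=\min\{y: G(y)\ge\alpha\}.$$
With independent copies $(X_i,Y_i)$ of $(X,Y)$, the data are
$$(X_i,Y_i)_{i\le n},\qquad (X_{n+i},\bar m(X_{n+i}))_{i\le L_n},\qquad (X_{n+L_n+i})_{i\le N_n}.\tag{1}$$
The scarce resource is $n$. We ask how small the error can be made with $n$ experiments, and how this depends on the quality of the model.

An order statistic of $Y_1,\dots,Y_n$ ignores the model and has an error of order $n^{-1/2}$. Kohler and Krzyżak (2017) combined the model with a kernel estimate of the conditional density $g(\cdot,x)$ of the residual $\bar\epsilon=Y-\bar m(X)$ given $X=x$. For some $r,s\in(0,1]$ and all arguments they assumed

**(A1)** $|g(y,x)-g(y,x')|\le C_1\|x-x'\|^r$,

**(A2)** $|g(y,x)-g(y',x)|\le C_2|y-y'|^s$.

Their theorem controls the quantile error through the $L_1$ error of the density estimate. The resulting bound is never of smaller order than $n^{-1/3}$, however good the model is (see Remark 1).

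A second approach uses the model as a control variate; see Rao, Kovar and Mantel (1990) and Hesterberg and Nelson (1998). It has been developed further as prediction-powered inference (Angelopoulos et al. (2023)) and as semi-supervised quantile estimation (Chakrabortty, Dai and Carroll (2022)). Takeishi, Ding and He (2026) smooth the indicator functions in this construction and prove asymptotic normality at rate $n^{-1/2}$. The benchmark in this literature is the semiparametric efficiency bound. For residuals of spread $\sigma$ it corresponds to an error of order $\sqrt{\sigma/n}$ (see Section 4).

In this article we show that (A1) allows a smaller error. We attach each observed residual to all simulated inputs in a small cube around the point where it was observed, and we remove the variance caused by the unknown position of the residuals with a control variate. Only cubes near the hypersurface on which $Y$ is close to $q$ then matter, and the trade-off between bias and variance becomes one-dimensional.

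The ingredients have a history. Adding observed residuals to model predictions goes back to Chambers and Dunstan (1986). The local versions of Pasquazzi and De Capitani (2016), which include a difference estimate, are the closest relatives of our cdf estimate. Nearest neighbor control variates for integrals are studied by Leluc et al. (2023) and, for a decreasing noise level, by Blanchet et al. (2023). Chen and Gao (2025) show, for a fixed noise level, that integrals of a regression function over a hypersurface can be estimated at the one-dimensional rate. To our knowledge the minimax rate for the present problem has not been determined before.

Theorem 1 below needs only the existence of $g$ and contains the bound of Kohler and Krzyżak. Theorems 2 and 3 add regularity conditions on $\mathbf P_X$, $\bar m$ and the density of $Y$, and assume that simulations are plentiful. They identify the minimax rate as an explicit function of $n$, $\sigma$ and $C_1$, up to a logarithmic gap in one range for $d=2$. Theorem 4 treats a data-dependent bandwidth.

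We write $I_A$ for the indicator of $A$, $\mathrm{Leb}$ for Lebesgue measure, $|J|$ for the length of an interval or the size of a finite set, and $F(\cdot|x)$ for the cdf belonging to $g(\cdot,x)$. Cubes are parallel to the axes. The letter $c$ denotes positive constants which may change from line to line and never depend on $n$, $\sigma$, $C_1$ or $C_2$. The relation $\asymp$ means equality up to such constants.

Section 2 defines the estimate, Section 3 states the results, Section 4 works out an example, and Section 5 contains the proofs.

## 2 Definition of the estimate

Let $\hat m$ be any measurable surrogate for $\bar m$ computed from the second part of (1), for instance a smoothing spline. It is independent of the other data, so we condition on it and treat it as fixed. Set $\hat\epsilon_i=Y_i-\hat m(X_i)$ and $\hat\epsilon=Y-\hat m(X)$.

The first $n_1=\lfloor n/2\rfloor$ experiments form a pilot sample. Let $\hat a(x)=\hat\epsilon_j$, where $X_j$ is the nearest neighbor of $x$ among $X_1,\dots,X_{n_1}$, with ties broken by index. Put
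$$\mathcal I_1=\{n_1+1,\dots,n\},\qquad \mathcal I=\mathcal I_1\cup\{n+L_n+1,\dots,n+L_n+N_n\}.$$
For a bandwidth $H>0$ partition $\mathbb R^d$ into the cells $H\cdot(k+[0,1)^d)$, $k\in\mathbb Z^d$. Let $\mathcal I(i)$ be the set of all $j\in\mathcal I$ for which $X_j$ lies in the same cell as $X_i$. For $H=0$ let $\mathcal I(i)=\{i\}$. Define
$$\Phi_i(z)=\frac1{|\mathcal I(i)|}\sum_{j\in\mathcal I(i)}I_{\{\hat m(X_j)\le z\}},\qquad D_i(y)=\Phi_i(y-\hat\epsilon_i)-\Phi_i(y-\hat a(X_i)),$$
and estimate $G$ by
$$\hat G_H(y)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Phi_i(y-\hat a(X_i))+\frac1{|\mathcal I_1|}\sum_{i\in\mathcal I_1}D_i(y).$$
For $H=0$ this is a control variate estimate with predictor $\hat m+\hat a$.

Since $\hat G_H$ need not be monotone, we invert it by rearrangement (cf. Chernozhukov, Fernández-Val and Galichon (2010)). Let $\lambda_n=\sqrt{(\log n)/n}$, and assume $n\ge2$ and $2\lambda_n<\min\{\alpha,1-\alpha\}$. Let $\hat q_\pm$ be the empirical quantiles of $Y_1,\dots,Y_n$ at the levels $\alpha\pm\lambda_n$. Our estimate is
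$$\hat q_H=\hat q_-+\mathrm{Leb}\{y\in[\hat q_-,\hat q_+):\hat G_H(y)<\alpha\}.\tag{2}$$

The bandwidth can also be chosen from the data, by a variant of the rules of Lepski (1990) and Goldenshluger and Nemirovski (1997). Let $\mathcal H=\{0\}\cup\{2^{-k}:k\in\mathbb N_0,\ 2^k\le4n\}$ and
$$\hat V_H(y)=\frac1{|\mathcal I_1|}\sum_{i\in\mathcal I_1}D_i(y)^2,\qquad s_H(y)=4\sqrt{\frac{\hat V_H(y)\log n}{n}}+\frac{20\log n}{n}+4\sqrt{\frac{\log n}{N_n}}.$$
Start from the value $\hat G_1(y)$ and run through $\mathcal H$ in decreasing order. At each step replace the current value by the nearest point of $[\hat G_H(y)-s_H(y),\hat G_H(y)+s_H(y)]$. Call the final value $\tilde G(y)$, and define $\tilde q$ by (2) with $\tilde G$ in place of $\hat G_H$.

## 3 Main results

Given $(X,Y)$ and the data, let $X'$ and $X''$ be independent, with distribution $\mathbf P_X$ conditioned on the cell of $X$. For $H=0$ let $X'=X''=X$. Set
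$$B_H(y)=\mathbf E\big|F(y-\bar m(X')\,|\,X)-F(y-\bar m(X')\,|\,X')\big|,$$
$$V_H(y)=\mathbf P\big\{|\hat m(Z)+\hat\epsilon-y|\le|\hat\epsilon-\hat a(X)|\text{ for both }Z=X'\text{ and }Z=X''\big\}.$$
Let $\kappa_0=0$, and for $H>0$ let $\kappa_H=\sum_A\min\{\mathbf P_X(A),1/N_n\}$, the sum running over the cells.

**Theorem 1** *Assume that $\bar\epsilon$ has a conditional density given $X$. Let $H,u\ge0$ and $J_n=\{y:|G(y)-\alpha|\le2\lambda_n\}$. Set*
$$\bar B_H(y)=B_H(y-2u)+B_H(y+2u)+\mathbf P\{|Y-y|\le2u\}+2\,\mathbf P\{|\hat m(X)-\bar m(X)|>u\},$$
$$\Delta_n=\sup_{y\in J_n}\left(\bar B_H(y)+\sqrt{\frac{2V_H(y)+6\kappa_H}{n}}\right)+\frac2{\sqrt{N_n}}.$$
*Then for every $e>0$*
$$\mathbf P\{|\hat q_H-q|>2e\}\le\frac2{n^2}+\frac{\Delta_n^2}{e}\int_{J_n\setminus[q-e,q+e]}\frac{dy}{(G(y)-\alpha)^2}.\tag{3}$$
*If the density of $Y$ is at least $1/K$ on $J_n$, the last term is at most $2K^2\Delta_n^2/e^2$.*

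**Remark 1.** Theorem 1 of Kohler and Krzyżak (2017) assumes (A1), (A2) and conditions which imply that $G(q+e_n)-\alpha$ and $\alpha-G(q-e_n)$ exceed a certain quantity $\delta_n$. It concludes that the error exceeds $(\log n)\,e_n$ with probability at most $1/\log n$.

We show in Section 5.3 that these assumptions force $\delta_n\ge8n^{-1/3}>2\lambda_n$. Hence $J_n\subseteq[q-e_n,q+e_n]$, and (3) gives the stronger conclusion $\mathbf P\{|\hat q_H-q|>2e_n\}\le2/n^2$. This uses only that $\hat q_H$ lies between two order statistics. It also shows that, for a bounded density of $Y$, their bound cannot fall below $n^{-1/2}$, contrary to what their Remark 2 suggests.

To obtain rates, we fix $\mathbf P_X$ and $\bar m$ and write $q_0$ for the $\alpha$-quantile of $\bar m(X)$. We assume:

**(B1)** $X$ takes values in $[0,1]^d$ and has a density which is bounded away from zero and infinity there.

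**(B2)** $\bar m$ is continuously differentiable on $[0,1]^d$, and its gradient does not vanish on $\{\bar m=q_0\}$.

Fix also $r\in(0,1]$ and $K\ge1$. Let $\mathcal P(\sigma,C_1,p)$ be the class of distributions of $(X,Y)$ with marginal $\mathbf P_X$ which satisfy (A1) and the following two conditions.

**(A3)** For some measurable function $a$ and all $x\in[0,1]^d$, the density $g(\cdot,x)$ gives mass at least $1-p$ to $T(x)=[a(x),a(x)+\sigma]$.

**(A4)** The density of $Y$ lies between $1/K$ and $K$ on $[q-1/K,q+1/K]$.

The function $a$ is unknown and need not be small, so the model may be strongly biased. The intervals in (A3), with variable length, and the lower bound in (A4) also appear in Kohler and Krzyżak (2017). Conditions (B1), (B2) and the upper bound in (A4) are additional. Set
$$\rho=(C_1\sigma)^{-1/r},\qquad \ell=\sigma/\rho,\qquad \tau=\min\{1,\ \sigma+\ell\,n^{-1/d}\}.$$
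Here $\rho$ is the distance over which the residual distribution can change completely, and $\ell$ is the speed at which $T(x)$ can move. The number $\tau$ is the accuracy with which a residual can be predicted from its nearest neighbor. The rate is
$$R_n=\min\left\{\sqrt{\frac\tau n},\ \ \frac\tau{\sqrt n}+(C_1\sigma^2)^{\frac1{2r+1}}\Big(\frac{\tau^2}n\Big)^{\frac r{2r+1}}+\Big(\frac{\ell\,\tau^2}n\Big)^{\frac13}\right\}.\tag{4}$$
To define the bandwidth, let $\omega(t)=\sigma(t/\rho)^r+\ell t$, let $t_n>0$ solve $\omega(t)=\tau/\sqrt{nt}$, and put
$$w=\max\{\tau,\min\{t_n,1\}\}.$$
Let $H_n=0$ if $w=\tau$. Otherwise let $H_n$ be the largest number $2^{-k}$, $k\in\mathbb N_0$, not exceeding $w$.

**Theorem 2** *Assume (B1) and (B2). There are $n_0$ and $c$, depending only on $\alpha,r,K,\mathbf P_X,\bar m$, with the following property. Let $n\ge n_0$, $\sigma\in(0,1]$, $C_1>0$ and*
$$p\le R_n^2,\qquad \sup_{x\in[0,1]^d}|\hat m(x)-\bar m(x)|\le R_n,\qquad N_n\ge n^{d-1}R_n^{-2}.\tag{5}$$
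*Then for every distribution in $\mathcal P(\sigma,C_1,p)$ and every $t>0$*
$$\mathbf P\{|\hat q_{H_n}-q|>tR_n\}\le\frac c{t^2}+\frac2{n^2}.$$

Condition (A2) is not used here. The next theorem shows that it would not help.

**Theorem 3** *Assume (B1) and (B2). There are $K_0,c,c'>0$, depending only on $\alpha,r,\mathbf P_X,\bar m$, with the following property. Let $K\ge K_0$, $n\ge3$, $\sigma,s\in(0,1]$, $C_1>0$ and $C_2\ge c'\sigma^{-1-s}$. Put $\chi_n=(\log n)^{3/2}$ if $d=2$, $\rho<n^{-1/2}$ and $\ell<1$, and $\chi_n=1$ otherwise. Then for every estimate $\check q$, even one that knows $\mathbf P_X$, $\bar m$ and all parameters, some distribution in $\mathcal P(\sigma,C_1,0)$ satisfies (A2) and*
$$\mathbf P\{|\check q-q|\ge cR_n/\chi_n\}\ge\frac14.$$

**Remark 2.** The condition on $C_2$ is necessary up to the constant, since (A2) and (A3) with $p=0$ imply $C_2\ge\sigma^{-1-s}/2$ by (6) below. If $\rho\ge n^{-1/d}$, then $\chi_n=1$ and $\tau\asymp\sigma$, and the minimax rate is
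$$R_n\asymp\sigma\cdot\min\left\{(n\sigma)^{-1/2},\ n^{-1/2}+(n\rho)^{-r/(2r+1)}\right\}.$$
This expression does not involve $d$, although the constants and the required $N_n$ do. For $\rho<n^{-1/d}$ the dimension enters through $\tau$. We do not close the gap $\chi_n$, and we do not claim that the requirements in (5) are the weakest possible.

**Theorem 4** *Under the assumptions of Theorem 2 the estimate $\tilde q$, which uses none of $r,\sigma,C_1,K$, satisfies for every $t>0$*
$$\mathbf P\left\{|\tilde q-q|>t\Big(R_n\sqrt{\log n}+\frac{\log n}n\Big)\right\}\le\frac c{t^2}+\frac2{n^2}.$$

## 4 Application to a simple model

Let $X$ be uniform on $[0,1]^d$, let $\bar m(x)=x^{(1)}$ be the first coordinate, and let $C_1=1/\sigma$. This choice of $C_1$ describes residual densities obtained by shrinking a fixed Hölder continuous conditional density by the factor $\sigma$. Then
$$R_n\asymp\min\{\sqrt{\sigma/n},\ \sigma n^{-r/(2r+1)}\}.$$

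For small $\sigma$ and large $K$ the class contains the model $Y=X^{(1)}+a_0+\sigma\xi$, where $a_0$ is a constant and $\xi$ is independent of $X$ with a fixed density on $[0,1]$ and cdf $F_\xi$. In this model the density of $Y$ equals one near $q$, and every function $f$ satisfies
$$\mathbf{Var}\big(I_{\{Y\le q\}}-f(X)\big)\ge\mathbf E\,\mathbf{Var}\big(I_{\{Y\le q\}}\,|\,X\big)=\sigma\int F_\xi(1-F_\xi).$$
So the correction term of a control variate or prediction-powered estimate has standard deviation at least of order $\sqrt{\sigma/n}$, even with the best predictor. For $r=1$ the orders compare as follows.

| $\sigma$ | order statistic | control variates | $R_n$ |
|---|---|---|---|
| $n^{-1/3}$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-5/6}$ |
| $n^{-1}$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-4/3}$ |

This does not contradict efficiency theory, which keeps $\sigma$ fixed as $n\to\infty$. The gain occurs when the model is accurate relative to the number of experiments, that is, when $\sigma$ is small compared with $n^{-1/(2r+1)}$.

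## 5 Proofs

### 5.1 Estimation of quantiles on the basis of non-monotone cdf estimates

**Lemma 1** *Let $G$ be continuous, and let $\hat G$ be a jointly measurable estimate with $\mathbf E|\hat G(y)-G(y)|^2\le\Delta_n^2$ for all $y\in J_n$. Then the estimate $\hat q$ obtained from $\hat G$ by (2) satisfies (3).*

**Proof.** Let $G_n$ be the empirical cdf of $Y_1,\dots,Y_n$. By Massart (1990),
$$\mathbf P\{\sup|G_n-G|\ge\lambda_n\}\le2e^{-2n\lambda_n^2}=2/n^2.$$
Outside this event we have $q\in[\hat q_-,\hat q_+)\subseteq J_n$, and
$$\hat q-q=\mathrm{Leb}\{y\in[q,\hat q_+):\hat G(y)<\alpha\}-\mathrm{Leb}\{y\in[\hat q_-,q):\hat G(y)\ge\alpha\}.$$
Every $y$ in one of these two sets satisfies $|\hat G(y)-G(y)|\ge|G(y)-\alpha|$. Hence
$$|\hat q-q|\le e+\mathrm{Leb}\{y\in J_n\setminus[q-e,q+e]:|\hat G(y)-G(y)|\ge|G(y)-\alpha|\}.$$
By the theorem of Fubini and Chebyshev's inequality, the last term has expectation at most $\Delta_n^2$ times the integral in (3). Markov's inequality completes the proof. $\square$

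### 5.2 A bound on the error of the cdf estimate

Fix $y$. Using also the unobserved $Y_i$, $i\in\mathcal I\setminus\mathcal I_1$, define
$$G_H^*=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Phi_i(y-\hat\epsilon_i).$$
Then $\hat G_H(y)-G_H^*$ is the mean of the $D_i(y)$ over $\mathcal I_1$ minus their mean over $\mathcal I$.

**Lemma 2**

*(a) $|\mathbf EG_H^*-G(y)|\le\bar B_H(y)$.*

*(b) Changing one pair $(X_i,Y_i)$, $i\in\mathcal I$, changes $G_H^*$ by at most $3/|\mathcal I|$.*

*(c) $\mathbf ED_i(y)^2\le V_H(y)+3\kappa_H$ for $i\in\mathcal I$.*

**Proof.** (a) Fix $i$ and draw $j$ uniformly from $\mathcal I(i)$. By exchangeability, $\mathbf EG_H^*=\mathbf P\{\hat m(X_j)+\hat\epsilon_i\le y\}$. Moreover $X_j$ has distribution $\mathbf P_X$, because the sets $\mathcal I(i)$ partition $\mathcal I$.

Let $G^\flat$ be the cdf of $\bar m(X_j)+\bar\epsilon_i$, where $\bar\epsilon_i=Y_i-\bar m(X_i)$. For $H=0$ we have $G^\flat=G$. For $H>0$ condition on $j$ and on the cells of all points, and let $A$ be the cell of $X_i$. The conditional probability of $\{\bar m(X_j)+\bar\epsilon_i\le z\}$ equals
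$$\mathbf E\{F(z-\bar m(X')|X')\,|\,X\in A\}=\mathbf P\{Y\le z\,|\,X\in A\}$$
if $j=i$, and it equals $\mathbf E\{F(z-\bar m(X')|X)\,|\,X\in A\}$ otherwise. Thus $|G^\flat(z)-G(z)|\le B_H(z)$.

Finally, $\hat m(X_j)+\hat\epsilon_i$ and $\bar m(X_j)+\bar\epsilon_i$ differ by at most $2u$, except with probability $2\mathbf P\{|\hat m(X)-\bar m(X)|>u\}$. This gives (a).

(b) The case $H=0$ is clear. For $H>0$, a cell with $k\ge1$ points contributes $S/k$ to $|\mathcal I|G_H^*$, where $S\in[0,k^2]$ is a sum of indicators over pairs. Inserting a further point adds at most $2k+1$ to $S$, so the contribution changes by an amount in $[-1,2]$. The same holds for an empty cell. Removing the $i$-th point and inserting it with a different value gives (b).

(c) Let $Z_j$ be the indicator of $\{|\hat m(X_j)+\hat\epsilon_i-y|\le|\hat\epsilon_i-\hat a(X_i)|\}$ and let $k=|\mathcal I(i)|$. Then
$$D_i(y)^2\le k^{-2}\sum_{j,j'\in\mathcal I(i)}Z_jZ_{j'}.$$
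This proves the case $H=0$. For $H>0$, condition on $(X_i,Y_i)$, the pilot sample and $\mathcal I(i)$. The other points of the cell are then independent and distributed like $X'$. So the pairs with $i,j,j'$ distinct contribute at most $V_H(y)$ to the expectation. There are at most $3k$ other pairs. A binomial variable $b$ with parameters $M-1$ and $\pi_A>0$ satisfies $\mathbf E(1+b)^{-1}\le1/(M\pi_A)$, and therefore $\mathbf E(1/k)\le\kappa_H$. $\square$

### 5.3 Proof of Theorem 1 and of Remark 1

**Proof of Theorem 1.** Given the pilot sample, the pairs $(X_i,Y_i)$, $i\in\mathcal I$, are exchangeable. We may therefore replace $\mathcal I_1$ by a uniformly random subset of $\mathcal I$ of the same size. The variance formula for sampling without replacement gives
$$\mathbf E|\hat G_H(y)-G_H^*|^2\le\frac{\mathbf ED_i(y)^2}{|\mathcal I_1|}\le\frac{2V_H(y)+6\kappa_H}n.$$
A function of independent variables with bounded differences $c_i$ has variance at most $\frac14\sum c_i^2$ (Boucheron, Lugosi and Massart (2013), Corollary 3.2). So Lemma 2(b) yields $\mathbf{Var}\,G_H^*\le9/(4N_n)$. Lemma 2(a) and Lemma 1 now give (3). The last assertion follows from $|G(y)-\alpha|\ge|y-q|/K$ on $J_n$. $\square$

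**Proof of Remark 1.** If $g(y_0,x)=M$, then (A2) gives $g(\cdot,x)\ge M/2$ on an interval of length $2(M/(2C_2))^{1/s}$. Hence
$$\sup g\le(2C_2)^{1/(1+s)}.\tag{6}$$
In the notation of Kohler and Krzyżak (2017), let $A=\int_{[-\gamma_n,\gamma_n]^d}(b_n-a_n)\,d\mathbf P_X$. Let $p_n$ be the probability that $X\notin[-\gamma_n,\gamma_n]^d$ or $\bar\epsilon\notin[a_n(X),b_n(X)]$. Dropping nonnegative terms and factors that are at least one from their definition of $\delta_n$ leaves
$$\delta_n\ge8\left(\sqrt{A/(nh_n)}+4C_2Ah_n^s+p_n\right).$$
Their conditions imply $\delta_n<\min\{\alpha,1-\alpha\}\le1/2$. Hence $A\cdot\sup g\ge1-p_n\ge15/16$, and (6) gives $4C_2A^{1+s}\ge1$. With $z=A/h_n$ we obtain
$$\delta_n\ge8\big(\sqrt{z/n}+z^{-s}\big)\ge8n^{-s/(2s+1)}\ge8n^{-1/3}.\qquad\square$$

### 5.4 Two auxiliary results

Assume (B1) and (B2) from now on, and let $\Lambda\ge1$ be a Lipschitz constant of $\bar m$ on $[0,1]^d$.

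**Lemma 3** *There are $u_0\in(0,1]$ and $c_1,c_2>0$ such that the following holds for functions $a:[0,1]^d\to\mathbb R$.*

*(a) Suppose that the supremum norm and the Lipschitz constant of $a$ are at most $u_0$. Then for every interval $J\subseteq[q_0-u_0,q_0+u_0]$ and every cube $Q\subseteq[0,1]^d$ of side length $H$,*
$$\mathrm{Leb}\{x\in Q:\bar m(x)+a(x)\in J\}\le c_2H^{d-1}|J|,\qquad \mathrm{Leb}\{\bar m+a\in J\}\ge c_1|J|.$$

*(b) Let $1/\zeta\in\mathbb N$, $\beta\ge8\Lambda$ and $\beta\zeta\le u_0/2$. Suppose that*
$$a(x)=\beta\big(\mathrm{dist}(x^{(1)},2\zeta\mathbb Z)-\zeta/2\big)+\tilde a(x),$$
*where $|\tilde a|\le\beta\zeta/8$ and $\tilde a$ has Lipschitz constant at most $\beta/8$. Then for every interval $J\subseteq[q_0-u_0/2,q_0+u_0/2]$,*
$$c_1|J|/5\le\mathrm{Leb}\{\bar m+a\in J\}\le3c_2|J|.$$

**Proof.** (a) By compactness there is $u_1\in(0,1]$ with $\max_j|\partial_j\bar m|\ge3u_1$ on $\{|\bar m-q_0|\le2u_1\}$. There is also $H_0>0$ such that each $\partial_j\bar m$ varies by at most $u_1$ on cubes of side length at most $H_0$. Let $u_0\le u_1$.

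If such a cube meets $\{\bar m+a\in J\}$, then in one coordinate direction $\bar m+a$ is monotone on the cube, with slope at least $u_1$ in modulus. The theorem of Fubini gives the upper bound. Larger cubes are split into $\lceil1/H_0\rceil^d$ smaller ones.

In particular $\mathbf P\{\bar m(X)=q_0\}=0$, so $\bar m$ takes values on both sides of $q_0$. After decreasing $u_0$, there are balls $U$ and $U+z$ in $[0,1]^d$ on which $\bar m<q_0-2u_0$ and $\bar m>q_0+2u_0$, respectively. For $x\in U$, the function $t\mapsto(\bar m+a)(x+tz)$ on $[0,1]$ crosses $J$ and has Lipschitz constant at most $(\Lambda+1)\|z\|$. So it lies in $J$ on a set of measure at least $|J|/((\Lambda+1)\|z\|)$. Integration over $x\in U$ gives the lower bound.

(b) By additivity we may assume $|J|\le\beta\zeta/8$. Fix $y\in J$. Decompose $[0,1]^d$ into segments in the first coordinate direction on which $x^{(1)}$ runs through $[j\zeta,(j+1)\zeta]$. On each segment $\bar m$ varies by at most $\beta\zeta/8$, and $\bar m+a$ is monotone with slope between $3\beta/4$ and $5\beta/4$ in modulus.

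A segment meeting $\{\bar m+a\in J\}$ lies in $\{|\bar m-y|\le\beta\zeta\}$, which has measure at most $2c_2\beta\zeta$ by (a). At most a proportion $4|J|/(3\beta\zeta)$ of the segment is mapped into $J$. This gives the upper bound.

On a segment meeting $\{|\bar m-y|\le\beta\zeta/8\}$ we have $|\bar m+\tilde a-y|\le3\beta\zeta/8$, so the range of $\bar m+a$ contains $J$. At least a proportion $4|J|/(5\beta\zeta)$ of the segment is then mapped into $J$. By (a) these segments have total measure at least $c_1\beta\zeta/4$, which gives the lower bound. $\square$

Part (a) with $a=0$ implies
$$\mathbf P\{|\bar m(X)-q_0|\le z\}\le cz\qquad(z>0).\tag{7}$$

**Lemma 4** *Let $R^*=\tau/\sqrt{nw}$.*

*(a) $R_n/3\le R^*\le2R_n$.*

*(b) If $w>\tau$, then $\omega(w)\le R^*$. If $w<1$, then $R^*\le\omega(w)$.*

*(c) $w\ge1/(2n)$, and hence $R^*\le\sqrt2\,\tau$.*

*(d) If $c_*\in(0,1]$ and $\sigma+\ell\ge c_*$, then $w\le2\tau/c_*$.*

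**Proof.** Let $t'$ and $t''$ solve $\sigma(t/\rho)^r=\tau/\sqrt{nt}$ and $\ell t=\tau/\sqrt{nt}$, respectively. Then $\min\{t',t''\}/4\le t_n\le\min\{t',t''\}$. The numbers $\tau/\sqrt{nt'}$ and $\tau/\sqrt{nt''}$ are the last two summands in (4), and
$$R^*=\min\big\{\sqrt{\tau/n},\ \max\{\tau/\sqrt n,\ \tau/\sqrt{nt_n}\}\big\}.$$
This gives (a). In the two cases of (b) we have $w\le t_n$ and $w\ge t_n$, respectively.

For (c) and (d) we may assume $\tau<1$, so that $\tau\ge\sigma+\ell/n$. Since $\omega(t)\le\sigma+2\ell t$, we get $\omega(1/(2n))\le\tau$ and thus $t_n\ge1/(2n)$. Part (d) is clear if $\sigma\ge c_*/2$. Otherwise $\ell\ge c_*/2$ and $t_n\le t''=(\tau^2/(n\ell^2))^{1/3}\le\tau/\ell$. $\square$

### 5.5 Proof of Theorem 2

We apply Theorem 1 with $u=R_n$. Note that $R_n\le n^{-1/2}$, so $p\le1/n\le1/4$ for $n\ge4$. By (A4),
$$\mathbf P\{|Y-y|\le z\}\le2Kz\qquad\text{for } z>0,\ |y-q|\le1/(2K).\tag{8}$$
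For $n\ge n_0$ this covers all $y$ within distance $2u$ of $J_n$. It suffices to prove $\Delta_n\le cR_n$.

*First step: the position of the residuals.* Let $\|x-x'\|\le3^{-1/r}\rho$. If $T(x)$ and $T(x')$ were disjoint, (A1) would give
$$\tfrac12\le1-2p\le\int_{T(x)}(g(y,x)-g(y,x'))\,dy\le\sigma C_1\|x-x'\|^r\le\tfrac13.$$
Hence $|a(x)-a(x')|\le\sigma$. Subdividing a segment, we get for all $x,x'\in[0,1]^d$
$$|a(x)-a(x')|\le\sigma+3^{1/r}\ell\,\|x-x'\|.\tag{9}$$

*Second step: the bias.* Let $H>0$, let $x,x'\in[0,1]^d$ lie in the same cell, and put $z=y-\bar m(x')$. By (A1) and (A3),
$$|F(z|x)-F(z|x')|\le\int\big(g(t,x')-g(t,x)\big)_+dt\le p+\min\{1,(\sqrt dH/\rho)^r\}.$$
If $z$ lies outside the convex hull of $T(x)\cup T(x')$, the left-hand side is at most $p$. By (9) this hull has length at most $W_0=c(\sigma+\ell H)$. So if $z$ lies in the hull, then $\mathbf P\{|Y-y|\le W_0\,|\,X=x'\}\ge3/4$. Together with (8) this yields
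$$B_H(y)\le p+\tfrac43\min\{1,(\sqrt dH/\rho)^r\}\,\mathbf P\{|Y-y|\le W_0\}\le p+c\,\omega(H).$$
Since $B_0=0$, Lemma 4(a),(b) and (8) give
$$\bar B_H(y)\le cR_n\qquad(y\in J_n,\ 0\le H\le H_n).\tag{10}$$

*Third step: the variance.* Let $H=H_n$ and $y\in J_n$. We show
$$V_H(y)\le2p+c\tau^2/w.\tag{11}$$
This is trivial for $\tau=1$, so let $\tau<1$. Let $Z$ be $n^{1/d}$ times the distance from $X$ to its nearest neighbor in the pilot sample. By (B1), $\mathbf P\{Z\ge k\,|\,X,Y\}\le\exp(-ck^d)$.

Except with probability $2p$, the residuals at $X$ and at this neighbor lie in their intervals from (A3). In that case, by (5) and (9), the event defining $V_H(y)$ implies
$$|\bar m(X')+\bar\epsilon-y|\le W\quad\text{and}\quad|\bar m(X'')+\bar\epsilon-y|\le W,\tag{12}$$
where $W=2\sigma+3^{1/r}\ell n^{-1/d}Z+4R_n$. By Lemma 4, $W\le c\tau(1+Z)$. Since $\bar m$ is Lipschitz and $H\le w$, (12) also implies $|Y-y|\le cw(1+Z)$.

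We claim that for $\bar\epsilon\in T(X)$ the conditional probability of (12), given $(X,Y)$ and the pilot sample, is at most $c(\tau/w)^2(1+Z)^2$. This is trivial if $w\le c\tau$. By Lemma 4(d) we may therefore assume $w>\tau$ and $\sigma+\ell<c_*$, where $c_*$ is a small constant.

By (9) all $T(x)$ then lie in one interval $T$ of length at most $c\,c_*$, and $W\le c\,c_*+4n^{-1/2}$. We have
$$\mathbf P\{\bar m(X)\le y-\max T\}-p\le G(y)\le\mathbf P\{\bar m(X)\le y-\min T\}+p.$$
By Lemma 3(a) the cdf of $\bar m(X)$ is strictly increasing near $q_0$. So for $n\ge n_0$ we get $y-\max T\le q_0+u_0/2$ and $y-\min T\ge q_0-u_0/2$.

For small $c_*$ and large $n_0$, the interval $[y-\bar\epsilon-W,\,y-\bar\epsilon+W]$ therefore lies in $[q_0-u_0,q_0+u_0]$. By Lemma 3(a) and (B1), each event in (12) has conditional probability at most $cW/H\le2cW/w$. The two events are conditionally independent, and the claim follows.

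Splitting according to the integer part of $Z$ and using (8), we obtain
$$V_H(y)\le2p+c\frac{\tau^2}{w^2}\sum_{k\ge0}(k+2)^2e^{-ck^d}\,\mathbf P\{|Y-y|\le cw(k+2)\}\le2p+c\frac{\tau^2}w.$$

*Fourth step: conclusion.* If $H_n>0$, then $H_n\ge w/2\ge1/(4n)$, so $\kappa_{H_n}\le(4n)^d/N_n\le4^dnR_n^2$. With (11) and Lemma 4(a) this gives
$$V_{H_n}(y)+3\kappa_{H_n}\le cnR_n^2\qquad(y\in J_n).\tag{13}$$
Now (10), (13) and (5) yield $\Delta_n\le cR_n$. $\square$

### 5.6 Proof of Theorem 3

We put a prior on the position of the residuals. Then we shift the prior, depending on the observed inputs, so that the data stay the same while the quantile moves. The use of many small random bumps goes back to Bakhvalov (1959).

Let $\xi$ be independent of $X$ with density $\varphi(z)=2\cos^2(\pi z)$ on $[-1/2,1/2]$. We consider the distributions of
$$Y=\bar m(X)+a(X)+\gamma\sigma\xi,\tag{14}$$
where $a$ is extended to $\mathbb R^d$ by projection onto $[0,1]^d$.

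If $a$ is as in Lemma 3(a) or (b), the density of $\bar m(X)+a(X)$ on $[q_0-u_0/2,q_0+u_0/2]$ lies between two positive constants that depend only on $\alpha$, $\mathbf P_X$ and $\bar m$. Choose $K_0\ge8/u_0$ so that these constants lie in $[1/K_0,K_0]$, and set $\gamma=1/(6K_0)$.

We call $a$ *admissible* if it is as in Lemma 3(a) or (b) and
$$|a|\le\gamma\tau,\qquad|a(x)-a(x')|\le\gamma'\omega(\|x-x'\|).$$
The constant $\gamma'\in(0,\gamma]$ is fixed in a moment. For admissible $a$ we check that (14) belongs to the class.

- Condition (A3) holds with $p=0$.
- We have $|\bar\epsilon|\le3\gamma\tau/2$ and hence $|q-q_0|\le3\gamma\tau/2$. So (A4) holds with $K_0$, and therefore with every $K\ge K_0$.
- Since $|\varphi(z)-\varphi(z')|\le2\pi\min\{1,|z-z'|\}$, condition (A2) holds with $c'=2\pi\gamma^{-2}$.
- With $z=\|x-x'\|/\rho$,
$$|g(y,x)-g(y,x')|\le\frac{2\pi}{\gamma\sigma}\min\Big\{1,\frac{\gamma'}\gamma(z^r+z)\Big\}.$$
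This is at most $z^r/\sigma=C_1\|x-x'\|^r$ if $z^r\ge2\pi/\gamma$. For the remaining $z$ we have $z\le cz^r$, so the same bound holds if $\gamma'$ is small enough. This gives (A1).

Set $S=\{x\in[0,1]^d:|\bar m(x)-q_0|\le w\}$ and $\nu=1/(48K_0^2)$.

**Lemma 5** *Let $a_\theta=a^0+\sum_{j=1}^k\theta_jf_j$ be admissible for all $\theta\in[-1/2,1/2]^k$, and let $0<\eta\le\gamma\tau$. Let $v\in\mathbb R^k$ be a measurable function of $X_1,\dots,X_n$, and put $h=\sum_jv_jf_j$. Assume*

*(i) $h\ge-2\eta$, and $\mathbf P\{h(x)<\eta\}\le\nu$ for every $x\in S$;*

*(ii) $\mathbf E\big\{\|v\|^2+(\gamma\sigma)^{-2}\sum_{i=1}^nh(X_i)^2\big\}\le(8\pi)^{-2}$.*

*Then for every estimate $\check q$ there is $\theta\in[-1/2,1/2]^k$ such that $\mathbf P\{|\check q-q|\ge\eta/4\}\ge1/4$ under (14) with $a=a_\theta$.*

**Proof.** For $\theta\in\mathbb R^k$ let $q_\theta$ be the quantile under (14) with $a=a_\theta$. Fix $\theta\in[-1/2,1/2]^k$, and let $(X,Y)$ have this distribution and be independent of $X_1,\dots,X_n$.

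Suppose $Y+h(X)\le q_\theta+\eta/2$. Then either $Y\le q_\theta-\eta/2$, or
$$h(X)<\eta\quad\text{and}\quad q_\theta-\eta/2<Y\le q_\theta+5\eta/2.\tag{15}$$
The first event has probability at most $\alpha-\eta/(2K_0)$. On (15) we have $|\bar m(X)-q_0|\le5\eta/2+3\gamma\tau\le w$, so $X\in S$. By (i) and (A4), the event (15) has probability at most $3K_0\eta\nu$.

By Markov's inequality, its conditional probability given $X_1,\dots,X_n$ is less than $\eta/(2K_0)$ with probability at least $7/8$. Therefore
$$\mathbf P\{q_{\theta+v}>q_\theta+\eta/2\}\ge7/8.\tag{16}$$

Now let $\Theta_1,\dots,\Theta_k$ and the noise variables $\xi_1,\dots,\xi_n$ be independent with density $\varphi$. The vectors
$$(\Theta,(\xi_i)_i)\qquad\text{and}\qquad\big(\Theta+v,\ (\xi_i-h(X_i)/(\gamma\sigma))_i\big)$$
produce the same observations. Let $E$ and $E'$ be the events that $\check q$ is at distance at least $\eta/4$ from $q_\Theta$ and from $q_{\Theta+v}$, respectively. By (16), $\mathbf P(E)+\mathbf P(E')\ge7/8$.

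We have
$$\int\big(\sqrt{\varphi(z)}-\sqrt{\varphi(z-t)}\big)^2dz\le t^2\int\big((\sqrt\varphi)'\big)^2=\pi^2t^2.$$
The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds the total variation distance. So, given the inputs, the laws of the two vectors have total variation distance at most $\pi$ times the norm of the shift. By (ii), $\mathbf P(E')\le\mathbf P(E)+1/8$. Hence $\mathbf P(E)\ge3/8$, and some value of $\Theta$ has the asserted property. $\square$

**Proof of Theorem 3.** We apply Lemma 5 with $\eta=c_3R^*/\chi_n$ for a small constant $c_3$. By Lemma 4(c), $\eta\le\gamma\tau$. It remains to construct families satisfying (i) such that the expectation in (ii) is at most $c\chi_n^2(\eta/R^*)^2$. We use two building blocks.

*A ridge.* Let $\psi=1$ if $w=1$, and $\psi=\min\{1,(2-|\bar m-q_0|/w)_+\}$ otherwise. Then $\psi=1$ on $S$, and $\mathbf E\psi(X)^2\le cw$ by (7). If $w<1$, Lemma 4(b) and the concavity of $\omega$ give, with $t=\|x-x'\|$,
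$$R^*|\psi(x)-\psi(x')|\le\Lambda\,\omega(w)\min\{1,t/w\}\le\Lambda\,\omega(t).$$
Set $f_0=\gamma'R^*\psi/(2\Lambda)$. Since $R^*\le\sqrt2\tau\le\sqrt2w$, the function $f_0$ is bounded by $\gamma\tau$, has Lipschitz constant at most $\gamma'$, and has modulus of continuity at most $\gamma'\omega$.

*Tents.* Let $M$ bound the density of $X$. Choose $\zeta\le n^{-1/d}$ with $1/\zeta\in\mathbb N$, $\zeta\asymp n^{-1/d}$ and $nM(4\zeta)^d\le\nu/2$. Call a point $x$ *free* if $\|x-X_i\|_\infty\ge2\zeta$ for all $i\le n$. Every $x$ is free with probability at least $1-\nu/2$.

For $k\ge0$ put $\zeta_k=2^{-k}\zeta$ and
$$b_{k,z}(x)=(1-\|x-z\|_\infty/\zeta_k)_+\qquad(z\in\zeta_k\mathbb Z^d\cap[0,1]^d).$$
At each $x\in[0,1]^d$ at most $2^d$ tents of level $k$ are positive, and one of them is at least $1/2$. A combination of them with coefficients in $[-1/2,1/2]$ is thus bounded by $2^d$ and has Lipschitz constant at most $2^d/\zeta_k$.

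*Case 1: $\rho\ge n^{-1/d}$.* Here $\tau\le2\sigma$. Take $a_\theta=\theta_0f_0$ and $h=\eta\psi$. Then (i) holds, and the expectation in (ii) is at most
$$c(\eta/R^*)^2+cnw\eta^2/\sigma^2\le c(\eta/R^*)^2.$$

In the other two cases $\sigma<\ell n^{-1/d}$, and hence $\tau\le c\ell\zeta$.

*Case 2: $\rho<n^{-1/d}$, and $d=1$ or $\ell\ge1$.* Here $\zeta\le2w$. For $d=1$ this is Lemma 4(c), and for $\ell\ge1$ it follows from $\tau\ge n^{-1/d}$.

Let $\beta=c_4\tau/\zeta$, with $c_4$ so small that $\beta\le\gamma'\ell/2$ and $\beta\zeta\le\gamma\tau$. Put
$$f_z=2^{-d-3}(u_0/\Lambda)\,\beta\zeta\,b_{0,z}.$$
Then $\sum_z\theta_zf_z$ is bounded by $\beta\zeta/8$ and has Lipschitz constant at most $u_0\beta/(8\Lambda)$. If $\beta<8\Lambda$, let $a^0=0$, so that Lemma 3(a) applies. Otherwise let $a^0(x)=\beta(\mathrm{dist}(x^{(1)},2\zeta\mathbb Z)-\zeta/2)$, so that Lemma 3(b) applies. In both situations $a_\theta$ is admissible.

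Let $h$ be $2\eta$ times the sum of those tents $b_{0,z}$ which are positive somewhere on $S$ and vanish at all $X_i$. Then $h\ge0$, $h(X_i)=0$, and $h(x)\ge\eta$ for every free $x\in S$. So (i) holds.

By (7), at most $c(w+\zeta)\zeta^{-d}\le cnw$ tents are positive somewhere on $S$. Hence $\|v\|^2\le cnw\eta^2/\tau^2=c(\eta/R^*)^2$.

*Case 3: $\rho<n^{-1/d}$, $d\ge2$ and $\ell<1$.* Let $k_n=\lceil\log_2n\rceil+1$. For $0\le k\le k_n$ put $\mu_k=1/((k+1)(k+2))$ if $d\ge3$, and $\mu_k=1/(k_n+1)$ if $d=2$. Take $a^0=0$, the ridge $f_0$, and the functions
$$f_{k,z}=2^{-d-1}\gamma'\ell\mu_k\zeta_k\,b_{k,z}\qquad(0\le k\le k_n).$$
Since $\sum_k\mu_k\le1$ and $\ell\zeta\le\tau$, the tent part of $a_\theta$ is bounded by $\gamma\tau/2$ and has Lipschitz constant at most $\gamma'\ell/2$. So $a_\theta$ is admissible by way of Lemma 3(a).

Let $d_i=\min_{j\le n,\,j\ne i}\|X_i-X_j\|_\infty$, and let $k(i)$ be the smallest $k\ge0$ with $3\zeta_k\le d_i$. The choice of $\zeta$ gives
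$$\mathbf P\{k(i)=k\,|\,X_i\}\le3^d2^{-kd},\qquad \mathbf P\{\max_ik(i)>k_n\}\le n^2M(6\zeta_{k_n})^d\le\nu/2.$$
If $\max_ik(i)>k_n$, set $v=0$. Otherwise choose for each $i$ a tent $b^{(i)}$ of level $k(i)$ with $b^{(i)}(X_i)\ge1/2$, and set
$$h=\eta\psi-\eta\sum_{i=1}^n\psi(X_i)\,\frac{b^{(i)}}{b^{(i)}(X_i)}.$$
The tent $b^{(i)}$ is positive only at points $x$ with $\|x-X_i\|_\infty<3\zeta_{k(i)}/2\le d_i/2$, and these regions are disjoint. Hence $h\ge-2\eta$, $h(X_i)=0$, and $h(x)=\eta$ for every free $x\in S$. So (i) holds.

The coordinate of $v$ belonging to $b^{(i)}$ is at most $c\eta\psi(X_i)2^{k(i)}/(\tau\mu_{k(i)})$ in modulus. Therefore
$$\mathbf E\|v\|^2\le c\Big(\frac\eta{R^*}\Big)^2+c\,\frac{nw\eta^2}{\tau^2}\sum_{k=0}^{k_n}\frac{2^{(2-d)k}}{\mu_k^2}\le c\chi_n^2\Big(\frac\eta{R^*}\Big)^2,$$
because the sum is bounded for $d\ge3$ and equals $(k_n+1)^3$ for $d=2$.

Lemma 5 and Lemma 4(a) complete the proof. $\square$

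### 5.7 Proof of Theorem 4

Fix $y\in J_n$ and $H\in\mathcal H$, and put $x=3\log n$, $n_2=|\mathcal I_1|$ and $V^*=|\mathcal I|^{-1}\sum_{i\in\mathcal I}D_i(y)^2$. As in Section 5.3 we regard $\mathcal I_1$ as a random subset of $\mathcal I$.

By Theorem 4 of Hoeffding (1963), the moment generating function of a sum sampled without replacement is bounded by that of the sum sampled with replacement. We may therefore apply Bernstein's inequality to the $D_i(y)\in[-1,1]$. We also apply to the $D_i(y)^2$ the lower tail bound which follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$. With probability at least $1-3e^{-x}$ these give
$$|\hat G_H(y)-G_H^*|\le\sqrt{\frac{2V^*x}{n_2}}+\frac{4x}{3n_2},\qquad \hat V_H(y)\ge V^*-\sqrt{\frac{2V^*x}{n_2}}.$$
The second inequality implies $\sqrt{V^*}\le\sqrt{\hat V_H(y)}+\sqrt{2x/n_2}$.

By Lemma 2(b) and the bounded differences inequality (Boucheron, Lugosi and Massart (2013), Theorem 6.2), $|G_H^*-\mathbf EG_H^*|\le3\sqrt{x/(2N_n)}$ with probability at least $1-2e^{-x}$. Consequently, with probability at least $1-5|\mathcal H|/n^3$,
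$$|\hat G_H(y)-\mathbf EG_H^*|\le s_H(y)\qquad\text{for all }H\in\mathcal H.$$

Suppose that this event occurs, and note that $H_n\in\mathcal H$. After the step $H=H_n$, the current value is within $2s_{H_n}(y)+\bar B_{H_n}(y)$ of $G(y)$. Each later step produces a value between the previous value and $\mathbf EG_H^*$, for some $H<H_n$. So Lemma 2(a) and (10) give
$$|\tilde G(y)-G(y)|\le2s_{H_n}(y)+cR_n.$$
In any case $\tilde G(y)$ is a convex combination of the values $\hat G_H(y)\in[-1,2]$, so the error is at most $2$. By Lemma 2(c) and (13), $\mathbf E\hat V_{H_n}(y)\le cnR_n^2$. Hence
$$\mathbf E|\tilde G(y)-G(y)|^2\le c\Big(R_n^2\log n+\frac{(\log n)^2}{n^2}\Big),$$
and the assertion follows from Lemma 1 and (A4). $\square$

## References

[1] Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science*, **382**, pp. 669–674.

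[2] Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity*, **31** (2015), pp. 502–516.

[3] Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Chakrabortty, A., Dai, G. and Carroll, R. J. (2022). Semi-supervised quantile estimation: robust and efficient inference in high dimensional settings. arXiv:2201.10208.

[6] Chambers, R. L. and Dunstan, R. (1986). Estimating distribution functions from survey data. *Biometrika*, **73**, pp. 597–604.

[7] Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

[8] Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica*, **78**, pp. 1093–1125.

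[9] Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, **6**, pp. 135–170.

[10] Hesterberg, T. C. and Nelson, B. L. (1998). Control variates for probability and quantile estimation. *Management Science*, **44**, pp. 1295–1312.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, pp. 13–30.

[12] Kohler, M. and Krzyżak, A. (2017). Estimating quantiles in imperfect simulation models using conditional density estimation. Preprint of November 16, 2017, to which all our comments refer. Published in *Annals of the Institute of Statistical Mathematics*, **72** (2020).

[13] Leluc, R., Portier, F., Segers, J. and Zhuman, A. (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.

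[14] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, **35**, pp. 454–466.

[15] Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability*, **18**, pp. 1269–1283.

[16] Pasquazzi, L. and De Capitani, L. (2016). A comparison between nonparametric estimators for finite population distribution functions. *Survey Methodology*, **42**.

[17] Rao, J. N. K., Kovar, J. G. and Mantel, H. J. (1990). On estimating distribution functions and quantiles from survey data using auxiliary information. *Biometrika*, **77**, pp. 365–375.

[18] Takeishi, S., Ding, J. and He, X. (2026). On prediction-powered inference for quantile regression via convolution smoothing. arXiv:2606.04128.
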